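\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{algorithm}{\textbf{Algorithm}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE \bf Smoothed Network Tomography: Routing and\\ Bounded Link Delays from Unicast Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized network tomography asks for the distributions of independent link delays $X_1,\ldots,X_N$ when only the individual components of $Y=AX$ can be sampled. Without a parametric model this is in general impossible. We show that for bounded delays the obstruction disappears once two numbers per link are perturbed, and that $A$ then need not be known. Let $A$ be a binary matrix with $m$ rows, distinct nonzero columns and at most $\ell$ ones per row. Give link $j$ an arbitrary distribution on $[0,b_j]$, where $\beta\le b_j\le1$. Add at the two endpoints independent masses drawn uniformly from $[0,\sigma]$, and renormalize. Our algorithm uses $(24/\sigma)^{2\ell}\,\mathrm{poly}(m\ell/(\sigma\beta\epsilon\gamma))$ samples per path, and time polynomial in this number. With probability at least $1-\gamma$, it finds the columns of $A$ exactly and every link distribution function to $L^1$ error $\epsilon$. The coefficient $2$ in the exponent cannot be lowered, even if $A$ is known. Further, for all base distributions and almost every choice of the endpoint masses and link scales, the algorithm attains error $O(n^{-\alpha})$ from $n$ samples, for any prescribed $\alpha<1/2$. The method compares the complex roots of the path moment generating functions.
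\end{abstract}

\section{Introduction}
\label{sec:intro}

Network tomography \cite{Vardi} seeks to learn what happens inside a network from measurements at its boundary. In delay tomography, the vector $X$ of independent link delays and the vector $Y$ of path delays are related by $Y=AX$, where $A$ is the binary routing matrix. Much is known when the joint distribution of $Y$ can be sampled. Link distributions are then identifiable, up to shifts, under mild conditions \cite{LoPresti,CCB}. Routing trees can be learned from few samples \cite{BRR}, and general routing matrices can be read off from joint cumulants \cite{Smith}. Joint samples, however, call for multicast or closely synchronized probes.

Thoppe \cite{Thoppe} asked whether ordinary unicast probes suffice. In his generalized network tomography (GNT) problem, one sees only IID samples of each $Y_i$, the topology is arbitrary, and the aim is to assume nothing about the link distributions. He proposed that it should be enough for the columns of $A$ to be nonzero and distinct. His analysis covers a known $A$ and generic linear combinations of known exponentials, under a further condition that he observed in simulations. The other approaches to unsynchronized delay measurements that we know are also parametric when $A$ is rank deficient. They include exponential mixtures \cite{XiaTse}, queueing models \cite{BKV,GM} and the recovery of routing trees of queues \cite{LHP}. Approximation by such families does not settle the general case, because marginals determine \emph{all} link distributions only if $A$ has full column rank \cite{ChenCao}. The question left open is how exceptional the failures are, and how many probes are needed away from them.

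We answer it for bounded delays, using smoothed analysis \cite{ST}. The occupancy of each link buffer has an arbitrary distribution, which may be discrete, continuous or singular. Only the probabilities of an empty and of a full buffer are perturbed, by independent random amounts of size at most $\sigma$. The matrix $A$ has distinct nonzero columns and at most $\ell$ links per path. Neither $A$ nor the number of links is known. We prove three results.
\begin{enumerate}
\item With high probability, one algorithm recovers the columns of $A$ and all link distributions from $(24/\sigma)^{2\ell}$ times polynomially many samples per path (Theorem~\ref{thm:finite}). The degree of the polynomial does not depend on $\ell$. For fixed $\sigma$ and paths of logarithmic length, the cost is thus polynomial in the size of the network, the inverse accuracy and the ratio of the link scales.
\item For all base distributions, and almost every value of the two perturbations and of the link scales, the same algorithm has error $O(n^{-\alpha})$ for any prescribed $\alpha<1/2$ (Theorem~\ref{thm:rate}). Sampling each link directly would give $n^{-1/2}$.
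\item On some networks, any method needs $\frac18(2\sigma^2)^{1-\ell}$ samples to reach an accuracy of order $\sigma^2/\ell$, even when it is given $A$ and all links but one (Theorem~\ref{thm:lower}).
\end{enumerate}
To our knowledge, no earlier method recovers an unknown routing matrix and nonparametric link distributions from marginals at a polynomial rate.

The moment generating function (MGF) of a path is the product of the MGFs of its links. A complex root that belongs to a single link is therefore a root for exactly those paths that use the link. We sort the roots by this pattern and rebuild each link from its own roots. The sorting rule is Thoppe's intersection rule, applied to roots in place of weight vectors. Separating factors by their common zeros is a classical idea in blind channel identification \cite{Xu}, and local stability of coprime factorizations of counting distributions is shown in \cite{Klich}. The difficulty here is that an arbitrary distribution has infinitely many roots, which may cluster or lie where the MGF is far below the sampling noise.

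Section~\ref{sec:model} sets up the model. Section~\ref{sec:roots} shows how to rebuild a distribution from finitely many inexact roots, and Section~\ref{sec:scheme} develops the algorithm. Section~\ref{sec:perf} proves the two upper bounds, and Section~\ref{sec:univ} extends the first of them. The lower bound is in Section~\ref{sec:lower}, and Section~\ref{sec:disc} discusses the limitations.

\section{Model and Problem Description}
\label{sec:model}

We write $[n]=\{1,\ldots,n\}$, $\ii=\sqrt{-1}$ and $D(r)=\{z\in\mathbb{C}:|z|\le r\}$. As in \cite{Thoppe}, the MGF of a measure $\mu$ is $\int e^{-zu}\,d\mu(u)$, but we allow $z$ to be complex. Roots are counted with multiplicity. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

Let $A\in\{0,1\}^{m\times N}$. Put $p_i=\{j:a_{ij}=1\}$ and $\mathcal{G}_j=\{i:a_{ij}=1\}$, and suppose that $|p_i|\le\ell$ for all $i$.

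\begin{definition}
The binary matrix $A$ is \emph{$1$-identifiable} \cite{Thoppe} if the sets $\mathcal{G}_1,\ldots,\mathcal{G}_N$ are nonempty and distinct.
\end{definition}

This gives $N\le m\ell$, and it allows $N$ to be as large as $2^m-1$.

The link delays $X_1,\ldots,X_N$ are independent, and $X_j=b_jV_j$. Here $V_j\in[0,1]$ is the occupancy of the buffer. The scale $b_j\in(0,1]$ is the time needed to drain a full buffer. The distribution of $V_j$ is
\begin{equation}
\label{eq:model}
\frac{\nu_j+s_j\delta_0+t_j\delta_1}{1+s_j+t_j},
\end{equation}
where the \emph{base} $\nu_j$ is any probability measure on $[0,1]$, $\delta_x$ is the unit mass at $x$, and $s_j,t_j\in[0,1]$. Let $F_j$ and $M_j$ be the cumulative distribution function (CDF) and the MGF of $X_j$.

\begin{definition}
Let $\sigma\in(0,1]$. The network is \emph{$\sigma$-smoothed} if $A$ and all $\nu_j$, $b_j$ are fixed first, and all $s_j$, $t_j$ are then drawn independently and uniformly from $[0,\sigma]$.
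\end{definition}

The perturbation is drawn once, before any probe is sent. For each $i\in[m]$ we then receive $n$ IID samples $Y_{i1},\ldots,Y_{in}$ of $Y_i=\sum_{j\in p_i}X_j$. Our task is to output the sets $\mathcal{G}_j$, in any order, each with an estimate $\hat F_j$ of $F_j$. The error is measured by
\[
\|\hat F_j-F_j\|=\int_0^1|\hat F_j(u)-F_j(u)|\,du .
\]
For two CDFs on $[0,1]$ this is the Wasserstein distance. Our estimates need not be monotone, but replacing one by a nearest CDF at most doubles its error. The target error may be much smaller than $\sigma$.

Some distributions must be excluded even when $A$ is known.

\begin{example}
Let $p_1=\{1,2\}$ and $p_2=\{1,3\}$. Take independent nonconstant variables $U_1,U_2,U_3,U,U'$ with values in $\{0,1/2\}$, the last two identically distributed. The link vectors $(U_1+U,U_2,U_3)$ and $(U_1,U_2+U,U_3+U')$ give the same distribution for $Y_1$ and the same for $Y_2$.
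\end{example}

\section{Recovering Distribution Functions from Roots}
\label{sec:roots}

In this section $\mu$ is a probability measure on $[0,b]$, where $0<b\le1$, with CDF $F$ and MGF $M$. Put $E(z)=\max\{1,e^{-b\Re z}\}$. Then
\begin{equation}
\label{eq:basic}
|M(z)|\le E(z)\le e^{|z|},\qquad |M'(z)|\le E(z).
\end{equation}
By Jensen's formula on the circle of radius $er$, $M$ has at most $er$ roots in $D(r)$. The real part of $e^{\ii y/2}M(x+\ii y)$ is positive when $|y|<\pi$, so every root has $|\Im\zeta|\ge\pi$. The roots come in conjugate pairs. We call those with $\Im\zeta>0$ \emph{upper} roots.

Fix once and for all an even, real, smooth function $K$ supported in $[-1,1]$ with $K(0)=1$. Let $T\ge1$ and $R\ge16T$. For a multiset $Z$ of $q\ge0$ points in the open upper half plane, define
\begin{align*}
P_Z(z)&=\prod_{\zeta\in Z}(1-z/\zeta)(1-z/\bar\zeta),\\
W_Z(z)&=P_Z(z)\prod_{k>q}\Big(1+\frac{q^2z^2}{k^2R^2}\Big).
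\end{align*}
The second product stands in for the roots beyond radius $R$. Note that $W_Z(T)>0$. Our estimate of $F$ is
\begin{equation}
\label{eq:FZ}
F_Z(u)=\frac1{2\pi}\int_{-1}^u\!\int_{-T}^{T}K\Big(\frac yT\Big)\frac{W_Z(\ii y)\,e^{\ii yv}}{W_Z(T)^{\ii y/T}}\,dy\,dv .
\end{equation}

\begin{definition}
A \emph{section} of $M$ is a submultiset of its upper roots that contains all those in $D(R-1)$ and none outside $D(R+1)$.
\end{definition}

If $Z$ is a section, then $W_Z=Me^h$ on $D(R/2)$, where $h$ is holomorphic, real on the real axis and zero at the origin. A linear term in $h$ only translates the distribution, so the relevant quantity is
\[
\Omega(Z)=\min_{\lambda\in\mathbb{R}}\ \max_{z\in D(2T)}|h(z)-\lambda z| .
\]
We bound it with classical tools. Lemma~\ref{lem:sine} is the standard root asymptotics for functions of sine type \cite{Levin}, and the first part of Lemma~\ref{lem:tail} follows Landau's method \cite[\S3.9]{Titch}.

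\begin{lemma}
\label{lem:sine}
Suppose $\mu$ has atoms at $0$ and at $b$. Then there are $x_0,c>0$ such that $|M(z)|\ge cE(z)$ whenever $|\Re z|\ge x_0$. The upper roots, ordered by imaginary part, satisfy $\zeta_k=2\pi\ii k/b+O(1)$. The constants depend on $\mu$.
\end{lemma}
\begin{proof}
Let the atoms have masses $w_0$ and $w_1$. By dominated convergence there is an $x_0$ such that $|M(z)-w_0|\le w_0/2$ for $\Re z\ge x_0$ and $|e^{bz}M(z)-w_1|\le w_1/2$ for $\Re z\le-x_0$. This is the first claim.

Apply the argument principle to the rectangle $[-x_0,x_0]\times[0,y]$, with no root on its top edge. The argument of $M$ changes by $0$ on the bottom edge, by $O(1)$ on the right and by $by+O(1)$ on the left. On the top edge the change is at most $\pi(1+k_y)$, where $k_y$ counts the zeros in $[-x_0,x_0]$ of
\[
f(x)=\tfrac12\big(M(x+\ii y)+M(x-\ii y)\big).
\]
The function $f$ is entire, $|f(x)|\le e^{|x|}$ and $f(x_0)\ge w_0/2$. Jensen's formula therefore bounds $k_y$ uniformly in $y$. So there are $by/(2\pi)+O(1)$ upper roots below height $y$, which gives the second claim.
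\end{proof}

\begin{lemma}
\label{lem:tail}
Let $Z$ be a section of $M$.
\begin{enumerate}
\item For every $\mu$, $\Omega(Z)\le CT^2/R$.
\item If $\mu$ has atoms at $0$ and at $b$, then for all large $R$, $\Omega(Z)$ is bounded by a constant depending only on $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The function $g=M/P_Z$ is entire, and $g(0)=1$. On $|z|=2R+2$ each linear factor of $P_Z$ has modulus at least one. Hence $|g|\le e^{3R}$ on that circle and inside it. Since $g$ has no root in $D(R/2)$, the Borel--Carath\'eodory inequality bounds the $k$th Taylor coefficient of $\log g$ by $6R(2/R)^k$. On $D(R/8)$, therefore, $\log g$ differs from its linear term, whose coefficient is real, by at most $32|z|^2/R$. On the same disc the logarithm of the infinite product in $W_Z$ has modulus at most $2q|z|^2/R^2$. As $q\le e(R+1)$, the claim follows.

2) Here constants depend on $\mu$. By Lemma~\ref{lem:sine}, $q=bR/(2\pi)+O(1)$, and the upper roots outside $Z$ can be listed as $\zeta'_k=2\pi\ii k/b+O(1)$, $k>q$. Since $\sum_k|\Re(1/\zeta'_k)|<\infty$, Hadamard's theorem gives a real $\lambda$ with
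\[
M(z)=e^{-\lambda z}P_Z(z)\prod_{k>q}\Big(1-\frac{2z\Re\zeta'_k}{|\zeta'_k|^2}+\frac{z^2}{|\zeta'_k|^2}\Big).
\]
For $k>q$ we have $|\zeta'_k|-kR/q=O(k/R)$. On $D(R/8)$ the $k$th factor above thus differs from the $k$th factor in $W_Z$ by $O(R/k^2)$, and both lie within $1/3$ of $1$. Summing the differences of their logarithms gives $h(z)-\lambda z=O(R/q)=O(1)$.
\end{proof}

We now allow the roots to be inexact. The proof replaces one root at a time, in the manner of the zero flipping used in phase retrieval \cite{Walther}. It needs no separation between the roots.

\begin{theorem}
\label{thm:recon}
Let $Z$ be a section of $M$ with $\Omega(Z)\le\Omega_0$. Obtain $\hat Z$ by moving each $\zeta\in Z$ a distance $\eta_\zeta$, where $\sum_\zeta\eta_\zeta\le1$. Then
\[
\|F_{\hat Z}-F\|\le C\Big(\frac{1+\log(1/M(T))}{T}+\sum_{\zeta\in Z}\frac{\eta_\zeta}{|\zeta|}\Big),
\]
where $C$ depends only on $\Omega_0$.
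\end{theorem}
\begin{proof}
\emph{Step 1: Move the roots.} Let $\tau$ be a complex measure on $[0,1]$ with total variation $|\tau|$, whose MGF $L$ vanishes at $\zeta$. Then $\Psi(z)=L(z)/(z-\zeta)$ is the MGF of the function
\[
\psi(u)=\int_{[0,u]}e^{\zeta(u-v)}d\tau(v)=-\int_{(u,1]}e^{\zeta(u-v)}d\tau(v)
\]
on $[0,1]$. Using the first form if $\Re\zeta\le0$ and the second otherwise, we get $|\psi|\le|\tau|$. Moving $\zeta$ to $\omega$ replaces $L$ by
\[
L\,\frac{1-z/\omega}{1-z/\zeta}=\frac\zeta\omega\big(L+(\zeta-\omega)\Psi\big)=L+\frac{\zeta-\omega}{\omega}\,z\Psi .
\]
Let $\eta=|\zeta-\omega|\le1$ and $|\Im\zeta|\ge\pi$. By the middle expression, the new function is the MGF of a measure on $[0,1]$ of total variation at most $e^{2\eta}|\tau|$. By the last, the total mass is unchanged and the CDF changes by $(\zeta-\omega)\psi/\omega$. This change has modulus at most $2\eta|\tau|/|\zeta|$.

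Start from $\mu$, and move the points of $Z$ and their conjugates in turn. The total variation never exceeds $e^4$. So $M^\sharp=MP_{\hat Z}/P_Z$ is the MGF of a measure on $[0,1]$ of mass one, whose CDF $F^\sharp$ satisfies
\begin{equation}
\label{eq:sharp}
\sup|F^\sharp|\le e^4,\qquad \sup|F^\sharp-F|\le C\sum_\zeta\frac{\eta_\zeta}{|\zeta|}.
\end{equation}

\emph{Step 2: Fix the location.} The numbers $\zeta$, $\omega$, $T-\zeta$ and $T-\omega$ all have modulus at least $2$. Each move therefore changes $\log|L(T)|$ by at most $2\eta$, and $|\log(M^\sharp(T)/M(T))|\le4$. Write $h(z)=\lambda z+h_0(z)$, with $\lambda$ real and $|h_0|\le\Omega_0$ on $D(2T)$. Since $W_{\hat Z}=M^\sharp e^h$,
\[
W_{\hat Z}(z)\,W_{\hat Z}(T)^{-z/T}=M^\sharp(z)\,e^{h_0(z)-\lambda'z},
\]
where $\lambda'=(\log M^\sharp(T)+h_0(T))/T$ is real and
\begin{equation}
\label{eq:shift}
|\lambda'|\le\big(4+\Omega_0+\log(1/M(T))\big)/T .
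\end{equation}

\emph{Step 3: Invert.} The function $y\mapsto K(y)e^{h_0(\ii Ty)}$ is supported in $[-1,1]$ and equals $1$ at $0$. By Cauchy's estimates its derivatives up to order three are bounded by $C$. So it equals $\int e^{-\ii yv}\varphi(v)\,dv$, where $\int\varphi=1$ and $|\varphi(v)|\le C(1+|v|)^{-3}$. Put $\varphi_T(v)=T\varphi(T(v-\lambda'))$. Then $\int|\varphi_T|\le C$ and
\[
I:=\int|v\,\varphi_T(v)|\,dv\le C(1/T+|\lambda'|).
\]
Formula \eqref{eq:FZ} now reads
\[
F_{\hat Z}(u)=(F^\sharp*\varphi_T)(u)-(F^\sharp*\varphi_T)(-1).
\]
The last term has modulus at most $e^4I$, because $F^\sharp$ vanishes on $(-\infty,0)$. Translating a CDF by $v$ changes it by $|v|$ in $L^1(\mathbb{R})$, so $\|F*\varphi_T-F\|\le I$. Finally, $\|(F^\sharp-F)*\varphi_T\|\le C\sup|F^\sharp-F|$. Combining these bounds with \eqref{eq:sharp} and \eqref{eq:shift} proves the theorem.
\end{proof}

\section{Root Tomography Scheme}
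\label{sec:scheme}

It remains to find an approximate section of each $M_j$. We build one univariate polynomial for each path and then compare the roots across paths. The scheme has three parameters: $T$ and $R$ as above, and a matching radius $\Delta\in(0,1/2]$.

\subsection{Construction of the Path Polynomials}

Let $E_j(z)=\max\{1,e^{-b_j\Re z}\}$. The MGF of $Y_i$ and its envelope are
\[
G_i=\prod_{j\in p_i}M_j,\qquad H_i=\prod_{j\in p_i}E_j .
\]
We have $H_i\ge1$, $|e^{-zY_i}|\le H_i(z)$ and $H_i(z')\le e^{\ell|z-z'|}H_i(z)$. Define the \emph{path polynomial}
\begin{equation}
\label{eq:poly}
\hat G_i(z)=\sum_{k=0}^{d_i}\frac{(-z)^k}{k!}\cdot\frac1n\sum_{l=1}^nY_{il}^k ,
\end{equation}
where $d_i=\lceil11R\max_lY_{il}+\log_2n\rceil$.

\begin{lemma}
\label{lem:sample}
Let $n\ge\max\{C,m,\ell,R\}$ and $\theta=8\sqrt{(\log n)/n}$. With probability at least $1-n^{-2}$,
\begin{equation}
\label{eq:close}
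|\hat G_i-G_i|\le\theta H_i\quad\text{on }D(2R),\text{ for all }i\in[m].
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar G_i(z)=n^{-1}\sum_le^{-zY_{il}}$. On $D(2R)$ its $k$th Taylor term is at most $2^{-k}$ in modulus for $k>d_i$. Hence $|\hat G_i-\bar G_i|\le1/n$ there.

For fixed $z$, apply Hoeffding's inequality \cite{Hoeffding} to the real and imaginary parts. It shows that $|\bar G_i(z)-G_i(z)|>uH_i(z)$ has probability at most $4e^{-nu^2/4}$. Take $u=7\sqrt{(\log n)/n}$, and take a union bound over all paths and a $1/(\ell n)$-net of $D(2R)$. There are at most $Cn^7$ events, each of probability at most $4n^{-12}$. Since $|(\bar G_i-G_i)'|\le2\ell H_i$, outside these events $|\bar G_i-G_i|\le e^{1/n}(u+2/n)H_i$ on all of $D(2R)$.
\end{proof}

Under \eqref{eq:close}, all roots of $G_i$ and of $\hat G_i$ in $D(2R)$ lie in
\[
\mathcal{S}_i=\{z\in D(2R):|G_i(z)|\le\theta H_i(z)\}.
\]
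We need this set to stay close to the true roots. The next lemma says that a small value away from the roots forces a whole disc of almost equally small values. This will let us control all points at once by estimating an area.

\begin{lemma}
\label{lem:harnack}
Let $0<u\le1/e$ and $0<\rho\le1/\ell$. Suppose $|G_i(z_0)|\le uH_i(z_0)$, and $G_i$ has no root at distance less than $\rho$ from $z_0$. Then $|G_i(z)|\le e^3uH_i(z)$ whenever $|z-z_0|\le\rho/\log(e/u)$.
\end{lemma}
\begin{proof}
Put $\Lambda=\log(e/u)\ge2$. The function $f=\log(eH_i(z_0)/|G_i|)$ is harmonic and nonnegative on $|z-z_0|<\rho$, and $f(z_0)\ge\Lambda$. For $|z-z_0|\le\rho/\Lambda$, Harnack's inequality gives
\[
f(z)\ge\Lambda\,\frac{\Lambda-1}{\Lambda+1}\ge\Lambda-2 .
\]
Thus $|G_i(z)|\le e^2uH_i(z_0)\le e^3uH_i(z)$.
\end{proof}

\subsection{Root Matching using 1-identifiability}

Let $\mathcal{R}_i$ be the multiset of upper roots of $\hat G_i$ in $D(R)$. The \emph{label} of $\omega\in\mathcal{R}_i$ is the set
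\[
\{i'\in[m]:\hat G_{i'}\text{ has a root within }\Delta\text{ of }\omega\}.
\]
For each label $\mathcal{G}$ that occurs, let $\hat Z(\mathcal{G})$ consist of the points of $\mathcal{R}_{\min\mathcal{G}}$ with that label.

\begin{theorem}
\label{thm:match}
Suppose $A$ is $1$-identifiable, \eqref{eq:close} holds, and
\begin{enumerate}
\item every $M_j$ has a root in $D(R-1)$;
\item roots in $D(R+2)$ that belong to different links are more than $2\Delta$ apart;
\item each $\mathcal{S}_i$ lies in an open set $\mathcal{U}_i$ whose connected components have diameter at most $\Delta/2$.
\end{enumerate}
Then the labels that occur are exactly $\mathcal{G}_1,\ldots,\mathcal{G}_N$. Further, $\hat Z(\mathcal{G}_j)$ arises from a section of $M_j$ by moving each root within its component of $\mathcal{U}_{\min\mathcal{G}_j}$.
\end{theorem}
\begin{proof}
Take a component of $\mathcal{U}_i$ that meets $D(R+2)$. Its boundary lies in $D(2R)\setminus\mathcal{S}_i$, where $|\hat G_i-G_i|<|G_i|$. By Rouch\'e's theorem the component contains equally many roots of $G_i$ and of $\hat G_i$. Pair them arbitrarily. Every root of either function in $D(R+2)$ now has a partner within $\Delta/2$. Partners lie in the same half plane, because true roots have $|\Im\zeta|\ge\pi$.

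Let $\omega\in\mathcal{R}_i$ have partner $\zeta$. By condition 2, $\zeta$ is a root of exactly one $M_j$. If $i'\in\mathcal{G}_j$, then the partner of $\zeta$ on path $i'$ is within $\Delta$ of $\omega$. Conversely, suppose $\hat G_{i'}$ has a root within $\Delta$ of $\omega$. The partner of that root lies in $D(R+2)$ and within $2\Delta$ of $\zeta$. By condition 2 it belongs to link $j$ alone, so $i'\in\mathcal{G}_j$. The label of $\omega$ is therefore $\mathcal{G}_j$.

By condition 1 every $\mathcal{G}_j$ occurs, and by $1$-identifiability the label determines $j$. The partners of the points of $\hat Z(\mathcal{G}_j)$ are thus upper roots of $M_j$ in $D(R+1)$. They include all those in $D(R-1)$, so they form a section.
\end{proof}

It matters that we match single roots. In the model of \cite{Thoppe} with $d+1$ exponential stages, a generic link MGF is a known function times a polynomial of degree $d$. The solutions of the polynomial system of a path correspond to the ways of dividing its roots into groups of size $d$. If $d\ge2$ and two paths share two links, then exchanging a root between these links gives a spurious solution common to both paths. The condition assumed in \cite{Thoppe} excludes this situation, whereas Theorem~\ref{thm:match} allows any overlap between paths.

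The complete procedure is as follows.

\begin{algorithm} \textbf{Root tomography}
\label{alg:main}

\noindent\textit{Phase 1: Solve the path polynomials.} For each $i\in[m]$, form $\hat G_i$ by \eqref{eq:poly} and find its roots.

\noindent\textit{Phase 2: Match the roots.} Label the points of each $\mathcal{R}_i$. Output one column of the routing matrix for each distinct label.

\noindent\textit{Phase 3: Rebuild the links.} For each label $\mathcal{G}$, output the function $F_{\hat Z(\mathcal{G})}$ given by \eqref{eq:FZ}.
\end{algorithm}

With $d=\max_id_i=O(\ell R+\log n)$, the moments and labels take $O(mnd+m^2d^2)$ arithmetic operations, and Phase 3 is an explicit formula. The remaining task is to find the roots of $m$ univariate polynomials of degree at most $d$. Polynomial time methods for this are standard \cite{Pan}.

\section{Performance Guarantees}
\label{sec:perf}

\subsection{Number of Probes}

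The perturbation enters the first guarantee only through the following inequality.

\begin{lemma}
\label{lem:ball}
In a $\sigma$-smoothed network, with $a=\sigma/6$,
\begin{equation}
\label{eq:ball}
\Pr\{|M_j(z)|\le uE_j(z)\}\le u/a\quad\text{for all }u>0,
\end{equation}
for every link $j$ and every $z\in\mathbb{C}$.
\end{lemma}
\begin{proof}
Let $L_j$ be the MGF of $\nu_j$. Then
\begin{equation}
\label{eq:Mj}
M_j(z)=\frac{L_j(b_jz)+s_j+t_je^{-b_jz}}{1+s_j+t_j},
\end{equation}
and the denominator is at most $3$. If $\Re z\ge0$, then given $t_j$ the event confines $s_j$ to an interval of length $6u$. If $\Re z<0$, multiply by $e^{b_jz}$ and exchange the roles of $s_j$ and $t_j$.
\end{proof}

\begin{theorem}
\label{thm:finite}
There is an absolute constant $C_0$ with the following property. Let $A$ be $1$-identifiable with $m$ rows and at most $\ell$ ones per row. Let $a,\beta,\epsilon,\gamma\in(0,1]$ and
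\begin{equation}
\label{eq:T}
T\ge C_0\Big(\frac{m\ell\log(e/a)}{\beta\epsilon\gamma}\Big)^2 .
\end{equation}
Suppose the link distributions are drawn independently, the $j$th supported in a fixed interval $[0,b_j]$ with $\beta\le b_j\le1$, and that \eqref{eq:ball} holds for all $j$ and all $z\in D(3T^2)$. Run Algorithm~\ref{alg:main} with $R=T^2$, $\Delta=aT^{-3}$ and
\[
n\ge(4/a)^{2\ell+8}\,T^{81}.
\]
Then, with probability at least $1-\gamma$ over the distributions and the samples, it outputs exactly the columns of $A$, and $\|\hat F_j-F_j\|\le\epsilon$ for all $j$.

In particular, this applies with $a=\sigma/6$ to every $\sigma$-smoothed network with such an $A$ and such scales $b_j$.
\end{theorem}
\begin{proof}
Put $\rho=aT^{-7}$, $\theta_0=(a/4)^{\ell+4}T^{-40}$ and $\Lambda=\log(e/\theta_0)$. If $C_0$ is large, \eqref{eq:T} gives $\log(T/a)\le\Lambda\le\sqrt T$. Since $n\ge T/\theta_0^2$ and $(\log n)/n$ is decreasing, we also have $\theta\le\theta_0$. By Lemma~\ref{lem:sample}, \eqref{eq:close} fails with probability at most $n^{-2}$. We check the three conditions of Theorem~\ref{thm:match}.

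\emph{Step 1: Every link has a root.} By \eqref{eq:ball}, except with probability $2N/T$, every link satisfies
\begin{equation}
\label{eq:ends}
M_j(T)\ge a/T,\qquad M_j(-T)\ge e^{\beta T}a/T .
\end{equation}
If $M_j$ had no root in $D(R-1)$, the empty set would be a section. Since $W_\emptyset=1$, the first part of Lemma~\ref{lem:tail} would give $M_j(T)M_j(-T)\le C$. Then $\beta T\le2\sqrt T+C$, contrary to \eqref{eq:T}.

\emph{Step 2: Different links have separated roots.} Let $j\ne k$ and condition on link $k$. It has at most $e(R+2)$ roots $\zeta$ in $D(R+2)$. If $M_j$ has a root within $2\Delta$ of $\zeta$, then $|M_j(\zeta)|\le2e\Delta E_j(\zeta)$ by \eqref{eq:basic}. By \eqref{eq:ball} and a union bound, condition 2 fails with probability at most $CN^2R\Delta/a=CN^2/T$.

\emph{Step 3: Small values occur only near roots.} For $z\in D(3R)$, \eqref{eq:ball} gives
\[
\mathbb{E}\Big(\frac{E_j(z)}{|M_j(z)|}\Big)^{1/2}\le\int_0^\infty\min\Big\{1,\frac1{ax^2}\Big\}dx=\frac2{\sqrt a}.
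\]
By independence and Markov's inequality,
\[
\Pr\{|G_i(z)|\le uH_i(z)\}\le\big(u(4/a)^\ell\big)^{1/2}.
\]
Hence the set of $z\in D(3R)$ with $|G_i(z)|\le e^3\theta_0H_i(z)$ has expected area at most
\[
9\pi R^2e^{3/2}(a/4)^2T^{-20}\le3\pi a^2T^{-16}.
\]
Suppose some point of $\mathcal{S}_i$ is at distance at least $\rho$ from every root of $G_i$. By Lemma~\ref{lem:harnack} with $u=\theta_0$, the area is then at least $\pi\rho^2/\Lambda^2\ge\pi a^2T^{-15}$. The probability that this happens for some $i$ is therefore at most $3m/T$.

Otherwise, let $\mathcal{U}_i$ be the union of the open discs of radius $\rho$ about the roots of $G_i$ in $D(3R)$. It contains $\mathcal{S}_i$. There are at most $9\ell R$ discs, so each component has diameter at most $18\ell R\rho\le aT^{-4}\le\Delta/2$. This is condition 3.

\emph{Step 4: Conclusion.} As $N\le m\ell$, the failure probabilities add up to at most $C(m\ell)^2/T\le\gamma$. Outside the failure events, Theorem~\ref{thm:match} gives the columns of $A$. It also gives, for each link, a section whose roots have moved by at most $T^{-4}$ each, so that $\sum_\zeta\eta_\zeta\le1/T$. By Lemma~\ref{lem:tail} this section has $\Omega\le C$. Theorem~\ref{thm:recon} and \eqref{eq:ends} now yield
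\[
\|\hat F_j-F_j\|\le C\,\frac{1+\log(T/a)}T\le\frac C{\sqrt T}\le\epsilon .
\]
The last assertion of the theorem follows from Lemma~\ref{lem:ball}.
\end{proof}

The roots need not be computed exactly. An additional error of $aT^{-4}$ in each of them only doubles the displacement bound used above.

\subsection{Rate of Convergence}

Theorem~\ref{thm:finite} is uniform over the bases, and we have not tried to reduce its polynomial factor. For a fixed network, the dependence on the accuracy is typically almost that of direct observation.

\begin{theorem}
\label{thm:rate}
Let $\nu_1,\ldots,\nu_N$ be any probability measures on $[0,1]$. For Lebesgue almost every $(b_j,s_j,t_j)_{j\in[N]}\in(0,1]^{3N}$, the following holds for every $1$-identifiable $A$ and every $\alpha\in(0,1/2)$. Run Algorithm~\ref{alg:main} with $R=n^\alpha$, $T=R/16$ and $\Delta=n^{-1/4}$. Then almost surely, for all large $n$, it outputs exactly the columns of $A$, and
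\[
\max_j\|\hat F_j-F_j\|\le Cn^{-\alpha}.
\]
The constant $C$ depends on the network and on $\alpha$.
\end{theorem}
\begin{proof}
Let $G=\prod_{j=1}^NM_j$. Constants in this proof do not depend on $n$, $z$ or the root under consideration.

\emph{Step 1: A finite integral.} Draw the parameters uniformly from $(0,1]^{3N}$. Fix $x_1>0$ and $3/2<r<r'<2$, and let
\[
\Sigma=\{x+\ii y:|x|\le x_1,\ |y|\ge1\}.
\]
Let $z=x+\ii y\in\Sigma$, condition on $b_j$, and suppose $|M_j(z)|\le u$. The imaginary part of \eqref{eq:Mj} confines $t_j$ to an interval of length $Cu/|\sin b_jy|$. Given $t_j$, the real part confines $s_j$ to an interval of length $6u$. The conditional probability is thus at most
\[
Cu\min\{1,u/|\sin b_jy|\}\le Cu^{r'}|\sin b_jy|^{1-r'}.
\]
Since $r'<2$, the integral $\int_0^1|\sin by|^{1-r'}db$ is bounded for $|y|\ge1$. So $\Pr\{|M_j(z)|\le u\}\le Cu^{r'}$, and by independence $\mathbb{E}|G(z)|^{-r}\le C$ on $\Sigma$. By Fubini's theorem, almost surely
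\begin{equation}
\label{eq:J}
\iint_\Sigma|G(z)|^{-r}|z|^{-1-\kappa}\,dx\,dy<\infty
\end{equation}
for all rational $x_1>0$, $\kappa>0$ and $r\in(3/2,2)$. From now on, fix parameters with this property.

\emph{Step 2: Slopes at the roots.} Choose $r$ and $\kappa$ with
\begin{equation}
\label{eq:choice}
\alpha(1+\kappa)<(r-1)/2 .
\end{equation}
Let $x_0$ be as in Lemma~\ref{lem:sine} for all links, and take $x_1\ge x_0+1$. By that lemma, the unit discs about the roots of $G$ lie in $\Sigma$ and have bounded overlap. On $\Sigma$, each $M_j$ and its first two derivatives are bounded. In particular, $|G|\le C|G_i|$ and $H_i\le C$ there.

For a root $\zeta$ of $G$, put $g_\zeta=|G'(\zeta)|\le C$. A multiple root would make \eqref{eq:J} diverge, so $g_\zeta>0$. Taylor's formula gives
\begin{equation}
\label{eq:linear}
\tfrac12g_\zeta|z-\zeta|\le|G(z)|\le2g_\zeta|z-\zeta|\ \text{ if }|z-\zeta|\le cg_\zeta .
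\end{equation}
This disc contributes at least $cg_\zeta^{2-2r}|\zeta|^{-1-\kappa}$ to \eqref{eq:J}. Hence $\sum_\zeta g_\zeta^{2-2r}|\zeta|^{-1-\kappa}<\infty$. Each term of this series is bounded, so by \eqref{eq:choice} there is a $\kappa'>0$ such that, for large $n$,
\begin{equation}
\label{eq:slope}
g_\zeta\ge n^{-1/4+\kappa'}\quad\text{for all roots }\zeta\in D(3R).
\end{equation}
Since $2r-2>1$ and $g_\zeta\le C$, we also have
\begin{equation}
\label{eq:sum}
\sum_\zeta g_\zeta^{-1}|\zeta|^{-1-\kappa}<\infty .
\end{equation}

\emph{Step 3: Matching.} By Lemma~\ref{lem:sample} and the Borel--Cantelli lemma, \eqref{eq:close} almost surely holds for all large $n$. For large $n$, condition 1 of Theorem~\ref{thm:match} follows from Lemma~\ref{lem:sine}. Condition 2 follows from \eqref{eq:linear}, \eqref{eq:slope} and the simplicity of the roots of $G$.

Let $z_0\in\mathcal{S}_i$. The ratio $|G_i|/H_i$ is bounded below where $|\Re z|\ge x_0$, and also on the root free rectangle $|\Re z|\le x_0$, $|\Im z|\le2$. So for large $n$ the unit disc about $z_0$ lies in $\Sigma$. Suppose $G_i$ has no root within $\Delta$ of $z_0$. By Lemma~\ref{lem:harnack}, $|G|\le C\theta$ on a disc of radius $\Delta/\log(e/\theta)$ about $z_0$. The integral \eqref{eq:J} is then at least
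\[
\frac{c\,\Delta^2\theta^{-r}}{R^{1+\kappa}\log^2n}\ge\frac{c\,n^{(r-1)/2-\alpha(1+\kappa)}}{\log^3n}.
\]
By \eqref{eq:choice} this tends to infinity, which is impossible.

Thus, for large $n$, every $z_0\in\mathcal{S}_i$ is within $\Delta$ of a root $\zeta\in D(3R)$ of $G_i$. By \eqref{eq:slope} we may apply \eqref{eq:linear} at $z_0$, and this gives $|z_0-\zeta|<C\theta/g_\zeta$. Let $\mathcal{U}_i$ be the union of the open discs with these centers and radii. By \eqref{eq:slope} the radii are uniformly $o(\Delta)$, while the centers are more than $2\Delta$ apart. The discs are therefore disjoint, and condition 3 holds.

\emph{Step 4: The error.} Theorem~\ref{thm:match} gives the columns of $A$, and sections with $\eta_\zeta\le C\theta/g_\zeta$. By \eqref{eq:sum}, and since $\alpha(1+\kappa)<1/2$,
\begin{align*}
\sum_\zeta\eta_\zeta&\le C\theta R^{1+\kappa}=o(1),\\
\sum_\zeta\frac{\eta_\zeta}{|\zeta|}&\le C\theta R^{\kappa}=o(1/R).
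\end{align*}
The second part of Lemma~\ref{lem:tail} bounds $\Omega$, and $M_j(T)\ge s_j/3$. Theorem~\ref{thm:recon} gives $\|\hat F_j-F_j\|\le C/R$.
\end{proof}

\section{Universality}
\label{sec:univ}

Theorem~\ref{thm:finite} asks only for \eqref{eq:ball}, so it is not tied to atoms. For example, we can perturb a density by a random affine function. This keeps a continuous distribution continuous.

\begin{corollary}
In \eqref{eq:model}, replace $\delta_0$ and $\delta_1$ by the densities $2(1-u)$ and $2u$ on $[0,1]$. For a $\sigma$-smoothed network of this kind, with $A$ and the $b_j$ as in Theorem~\ref{thm:finite}, the conclusion of that theorem holds with $(2m\ell/(\sigma\beta\epsilon\gamma))^{C\ell}$ samples per path.
\end{corollary}
\begin{proof}
The two densities have MGFs $L(z)$ and $e^{-z}L(-z)$, where
\[
L(z)=\frac2z\Big(1-\int_0^1e^{-zu}\,du\Big),\qquad L(0)=1.
\]
For $\Re z\ge0$ and $z\ne0$, the integral has modulus less than $1$ and at most $2/|z|$. Hence $|L(z)|\ge c/(1+|z|)$ on the closed right half plane. The proof of Lemma~\ref{lem:ball} now gives \eqref{eq:ball} on $D(3T^2)$ with $a=c\sigma/T^2$. For this $a$, the choice $T=C(m\ell\log(e/\sigma)/(\beta\epsilon\gamma))^3$ satisfies \eqref{eq:T}.
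\end{proof}

The discretized model of \cite{LoPresti} is covered as well. Suppose the delays and the $b_j$ are multiples of $1/k$, for an integer $k$. Averaging $\hat F_j$ over each cell and taking differences estimates the bin probabilities with total error at most $2k\epsilon$. The number of probes in Theorem~\ref{thm:finite} is therefore polynomial in the number of bins.

Finally, unknown constant propagation delays do no harm. Subtract the smallest sample of each path from all samples of that path before forming \eqref{eq:poly}. If $Y_{il}$ denotes the queueing part of the delay, then the new polynomial times $\exp(-z\min_lY_{il})$ differs from $\bar G_i$ by at most $H_i/n$ on $D(2R)$. This product has the same roots as the polynomial, and the proof of Lemma~\ref{lem:sample} applies to it. Both guarantees thus continue to hold for the queueing delays.

\section{Lower Bound}
\label{sec:lower}

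We now show that the exponential factor in Theorem~\ref{thm:finite} is not caused by ignorance of the topology, or by the rank of $A$.

\begin{theorem}
\label{thm:lower}
Let $\ell\ge2$ and $\sigma\in(0,1]$. There are two $\sigma$-smoothed networks, with the same invertible $\ell\times\ell$ routing matrix and the same scales $b_j\ge\sigma^2/(3\ell)$, that differ only in $\nu_1$ and have the following property. Any estimator that achieves $\|\hat F_1-F_1\|\le\sigma^2/(20\ell)$ with probability at least $3/4$ on both must use
\[
n\ge\tfrac18(2\sigma^2)^{1-\ell}.
\]
This is so even if it is given $A$, all $b_j,s_j,t_j$, and $\nu_2,\ldots,\nu_\ell$.
\end{theorem}
\begin{proof}
Let $p_1=[\ell]$ and $p_i=\{i\}$ for $i\ge2$. Choose an even integer $w\in[\sigma^{-2},3\sigma^{-2}]$ and put $\beta=1/(\ell w)$. For $j\ge2$, take $b_j=\beta$ and $\nu_j=(\delta_0+\delta_1)/2$. After smoothing, $V_j\in\{0,1\}$, and its two probabilities differ by at most $\sigma$.

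Take $b_1=1$. Let $U_2,\ldots,U_\ell$ be independent and uniform on $\{0,\ldots,w-1\}$. Let $\nu_1^+$ and $\nu_1^-$ be the distributions of $\beta\sum_jU_j$ given that $\sum_jU_j$ is even and odd, respectively. Their supports are at distance $\beta$, so their Wasserstein distance is at least $\beta$. Fix all $s_j$ and $t_j$. The two CDFs of $X_1$ are then at distance at least $\beta/3\ge\sigma^2/(9\ell)$, and no output is accurate for both.

Only path $1$ distinguishes the networks. A sample from it can be generated from $S=(U_j+V_j)_{j\ge2}$ by a randomization that is the same for both. Indeed, with probability $1/(1+s_1+t_1)$ output $\beta\sum_jS_j$, and otherwise use an added atom of link $1$ and fresh samples of the other links.

Let $Q_0$ be the distribution of $S$ without the parity condition, and let $Q_\pm$ be its distributions with it. Then
\[
\frac{dQ_\pm}{dQ_0}=1\pm\prod_{j\ge2}f_j(S_j),\quad f_j(x)=\mathbb{E}_0\big[(-1)^{U_j}\mid S_j=x\big].
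\]
For $1\le x\le w-1$ we have $|f_j(x)|\le\sigma$. The values $0$ and $w$ have total probability $1/w$. Hence $\mathbb{E}_0f_j^2\le2\sigma^2$, and the $\chi^2$ divergence of $Q_\pm$ from $Q_0$ is at most $\chi=(2\sigma^2)^{\ell-1}$.

The Kullback--Leibler divergence is no larger. By Pinsker's inequality and the triangle inequality, the two distributions of the data are within $\sqrt{2n\chi}$ in total variation. The two success probabilities therefore sum to at most $1+\sqrt{2n\chi}$. Averaging over the perturbations gives $3/2\le1+\sqrt{2n\chi}$, which is the claim.
\end{proof}

On these networks, and at this accuracy, Theorem~\ref{thm:finite} uses $2^{O(\ell)}\sigma^{-2\ell-O(1)}$ samples. The two bounds thus agree up to a factor $2^{O(\ell)}\sigma^{-O(1)}$.

\section{Discussion}
\label{sec:disc}

For independent bounded delays, the condition proposed in \cite{Thoppe} suffices without any parametric model, once the probabilities of an empty and of a full buffer are randomly perturbed. Unsynchronized unicast probes then reveal the routing matrix as well as the link distributions. The number of probes grows with the path length at essentially the rate that is necessary when everything but one link is known. If the link scales are also generic, the rate of convergence is nearly that of direct observation.

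Boundedness is used throughout, since it is what ties a distribution to the roots of its MGF. Our theorems therefore do not contain the exponential tailed model of \cite{Thoppe}. The polynomial factor in Theorem~\ref{thm:finite} is far too large to guide practice, the constant in Theorem~\ref{thm:rate} is not uniform over networks, and we report no simulations. We do not know whether a single finite sample bound can combine the factor $\sigma^{-2\ell}$ with a dependence on the accuracy close to $\epsilon^{-2}$.

\end{document}
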